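\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Lk}{\bar\Lambda_k}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{Two moments are enough for the analysis of one-sample\\
preconditioned log-determinant approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Cortinovis and Toni for
the log-determinant estimator that combines a Nystr\"om preconditioner with one
Gaussian probe vector. The original proof imports two error bounds for randomized
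low-rank approximation, in the nuclear norm and in the spectral norm. We show that
neither is needed: the randomness of the preconditioner enters only through the mean
and the variance of a ratio of two chi-squared variables. The argument covers all
parameters of the original theorem and gives smaller constants. When the oversampling
parameter is at least four, it also bounds the mean square error.
\end{abstract}

\section{Introduction}

Let $A\in\RR^{n\times n}$ be symmetric positive semidefinite (SPSD), with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n\ge0$, and suppose that $\log\det(A+I)$ has to be
estimated from matrix-vector products. From a matrix $\Omega\in\RR^{n\times\ell}$ with
independent standard Gaussian entries, one forms the Nystr\"om approximation, the
associated preconditioner, and the preconditioned matrix:
\begin{equation*}
\hat A_\ell:=A\Omega(\Omega^TA\Omega)^\dagger\Omega^TA,\qquad
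\hat P_\ell:=\hat A_\ell+I,\qquad
\hat M_\ell:=\hat P_\ell^{-\frac12}(A+I)\hat P_\ell^{-\frac12}.
\end{equation*}
In the identity $\log\det(A+I)=\log\det\hat P_\ell+\trace\log(\hat M_\ell)$, only the
last term is expensive. Cortinovis and Toni~\cite{CT} replace it by a single quadratic
form,
\begin{equation}\label{eq:onesample}\tag{one-sample}
\log\det(A+I)\approx\log\det\hat P_\ell+w^T\log(\hat M_\ell)w,
\end{equation}
where $w$ is a standard Gaussian vector independent of $\Omega$. The resulting error is
\begin{equation*}
\err:=\bigl|\trace\log(\hat M_\ell)-w^T\log(\hat M_\ell)w\bigr|.
\end{equation*}
Their main result~\cite[Theorem 3.2]{CT} says that, if $\ell=k+p\ge4$ with $k\ge0$ and
$p\ge2$, then
\begin{equation}\label{eq:CT}
\EE[\err]^2\le2\Bigl(1+\frac{k}{p-1}\Bigr)
\log\Bigl(1+\frac{2e^2(k+p)}{p^2-1}\|\Lk\|_*
+\Bigl(1+\frac{2k}{p-1}\Bigr)\|\Lk\|_2\Bigr)\|\log(\Lk+I)\|_*.
\end{equation}
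Here $\Lk:=\diag(\lambda_{k+1},\dots,\lambda_n)$, and we write $\|\cdot\|_*$,
$\|\cdot\|_F$, and $\|\cdot\|_2$ for the nuclear, Frobenius, and spectral norms.

\subsection{Contributions}

We prove~\eqref{eq:CT} by an elementary argument that uses no earlier result on
low-rank approximation.

The quantity to be controlled is $\|\log(\hat M_\ell)\|_F$. In~\cite{CT}, its square is
bounded by a nuclear norm times a spectral norm, and each factor is handled by a
theorem from the literature. The first, \cite[Theorem 3.9]{PK}, belongs to the theory
of low-rank approximation of operator monotone functions. The second,
\cite[Proposition 2.2]{FTU}, bounds $\EE[\|A-\hat A_\ell\|_2]$. It rests on a squared
form of Chevet's inequality, obtained by comparison of Gaussian processes, and on a
tail bound for the smallest singular value of a Gaussian matrix.

Our observation is that no extreme eigenvalue has to be estimated. The eigenvalues of
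$\hat M_\ell-I$ are dominated by those of an explicit matrix $B$, and a one-line
concavity inequality allows the ratio $\EE[\trace B^2]/\EE[\trace B]$ to take the
place of the spectral norm. This ratio is bounded entry by entry, from the mean and
the variance of one scalar random variable. Operator monotonicity, Gaussian comparison,
and singular value tail bounds all drop out. Besides basic facts on eigenvalues and
Gaussian vectors, we use only the inequalities of Jensen, Cauchy--Schwarz, and
Hadamard.

The outcome, Theorem~\ref{th:main}, is somewhat stronger than~\eqref{eq:CT}. The
constants decrease, the factor $1+\frac{k}{p-1}$ moves inside the last logarithm, and
for $p\ge4$ the left-hand side can be replaced by $\EE[\err^2]$.

\subsection{Relation with existing literature}

The reduction to $\|\log(\hat M_\ell)\|_F$, the use of $\hat P_\ell\succeq I$, and the
Cauchy--Schwarz step that we keep for $p\in\{2,3\}$ are taken from~\cite{CT}.
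Lemma~\ref{lem:comparison} is an eigenvalue version of the structural bounds of Halko,
Martinsson, and Tropp~\cite[Theorem 9.1]{HMT} and of Gittens and Mahoney~\cite{GM}. Its
proof uses the known device of replacing an orthogonal projector by an oblique one;
see, e.g.,~\cite{BDM}. Comparison matrices that do not depend on the leading
eigenvalues also underlie the sharp analyses in~\cite{EW,WC}, and structural bounds for
log-determinants appear in~\cite{SAI}.

Lemma~\ref{lem:hotelling} is, up to scaling, the distribution of Hotelling's $T^2$
statistic~\cite{Hotelling}; we include the classical proof. Moment computations have
been used before to bound $\|A-\hat A_\ell\|_F$, see~\cite{PBK,TW} and
\cite[Lemma 5.4]{ETW}, and~\eqref{eq:second} below is an estimate of this kind. A mean
square bound of a different form, for $f(A)-f(\hat A_\ell)$ with $f$ operator monotone,
is given in~\cite[Theorem 3.8]{MAS}. What we add is the passage from such moments to
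the logarithmic bound~\eqref{eq:CT}, through~\eqref{eq:scalar}. We are not aware of an
earlier proof of~\eqref{eq:CT} other than the one in~\cite{CT}.

\subsection{Outline}

Section~\ref{sec:deterministic} compares $\hat M_\ell$ with the matrix $B$, for a fixed
sketch $\Omega$. Section~\ref{sec:gaussian} computes the moments of $B$,
proves~\eqref{eq:CT}, and records the consequences for the other strategies
of~\cite{CT}.

\section{Analysis of the preconditioned matrix for a fixed sketch}
\label{sec:deterministic}

From now on, $\ell=k+p$ with $0\le k\le n$ and $p\ge2$. For an orthogonal matrix $U$,
replacing $(A,\Omega,w)$ by $(U^TAU,U^T\Omega,U^Tw)$ changes neither the error nor the
distribution of $(\Omega,w)$. We may therefore take
$A=\diag(\lambda_1,\dots,\lambda_n)$. Let $\Omega_1$ consist of the first $k$ rows of
$\Omega$, and $\Omega_2$ of the remaining ones. Almost surely $\Omega_1$ has full row
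rank, so that $\Omega_1\Omega_1^\dagger=I$. We set
\begin{equation*}
F:=\Omega_2\Omega_1^\dagger,\qquad H:=I+FF^T,\qquad
B:=\Lk^{\frac12}H\Lk^{\frac12},\qquad f(x):=\log(1+x),
\end{equation*}
and we index the rows and columns of $H$ and $B$ by $k+1,\dots,n$. For $k=0$ the matrix
$F$ is empty and $H=I$.

With the best rank-$k$ approximation of $A$ in place of $\hat A_\ell$, the logarithm of
the preconditioned matrix would have the same norms as $f(\Lk)$. The price of using a
sketch is at most that of replacing $\Lk$ by $B$.

\begin{lemma}\label{lem:comparison}
If $\Omega_1$ has full row rank, then $\|\log(\hat M_\ell)\|\le\|f(B)\|$ in the
Frobenius norm and in the nuclear norm.
\end{lemma}

\begin{proof}
By definition, $\hat A_\ell=A^{\frac12}\Pi A^{\frac12}$, where $\Pi$ is the orthogonal
projector onto the range of $A^{\frac12}\Omega$. The matrix
\begin{equation*}
Z:=A^{\frac12}-A^{\frac12}\Omega\begin{bmatrix}\Omega_1^\dagger&0\end{bmatrix}
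=\begin{bmatrix}0&0\\-\Lk^{\frac12}F&\Lk^{\frac12}\end{bmatrix}
\end{equation*}
satisfies $(I-\Pi)Z=(I-\Pi)A^{\frac12}$, hence
$0\preceq A-\hat A_\ell=Z^T(I-\Pi)Z\preceq Z^TZ$. Let $\mu_i(\cdot)$ denote the $i$th
largest eigenvalue, which is monotone with respect to $\preceq$. Since
$\hat M_\ell-I=\hat P_\ell^{-\frac12}(A-\hat A_\ell)\hat P_\ell^{-\frac12}$, we get
\begin{equation*}
0\le\mu_i(\hat M_\ell-I)
\le\mu_i\bigl(\hat P_\ell^{-\frac12}Z^TZ\hat P_\ell^{-\frac12}\bigr)
=\mu_i\bigl(Z\hat P_\ell^{-1}Z^T\bigr)\le\mu_i(ZZ^T),
\end{equation*}
where the equality holds because $X^TX$ and $XX^T$ have the same eigenvalues for square
$X$, and the last step uses $\hat P_\ell\succeq I$. The claim follows because
$ZZ^T=\diag(0,B)$ and $f$ is increasing with $f(0)=0$.
\end{proof}

\section{Using the Gaussian distribution of the sketch}\label{sec:gaussian}

Our bounds are expressed in terms of
\begin{equation}\label{eq:constants}
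c:=1+\frac{k}{p-1},\qquad
r:=\begin{cases}
c\|\Lk\|_2+v\|\Lk\|_*&\text{if }p\ge4,\ \text{with }v:=\dfrac{2k}{(p-1)(p-3)},\\[2mm]
c\|\Lk\|_*&\text{if }p\in\{2,3\}.
\end{cases}
\end{equation}
All that we need to know about the distribution of $H$ is the following fact.

\begin{lemma}\label{lem:hotelling}
For every fixed unit vector $u$, the variable $u^THu$ is distributed as
$1+\chi^2_k/\chi^2_{p+1}$, with independent numerator and denominator. Its mean is $c$
and, if $p\ge4$, its variance is $cv$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$ and $W:=\Omega_1\Omega_1^T$. Given
$\Omega_1$, the vector $F^Tu=(\Omega_1^\dagger)^T\Omega_2^Tu$ is centered Gaussian with
covariance $W^{-1}$. Thus $u^THu-1=\|F^Tu\|^2$ is distributed as $z^TW^{-1}z$, where
$z\in\RR^k$ is standard Gaussian and independent of $W$. The law of $W$ is invariant
under orthogonal conjugation, so by conditioning on $z$ we may replace $z^TW^{-1}z$ by
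$\|z\|^2(W^{-1})_{11}$. By the Schur complement formula, $1/(W^{-1})_{11}$ is the
squared distance in $\RR^\ell$ from the first row of $\Omega_1$ to the span of the other
$k-1$ rows. It is therefore chi-squared with $\ell-(k-1)=p+1$ degrees of freedom.

The first two moments of $\chi^2_k$ are $k$ and $k(k+2)$. Those of $1/\chi^2_{p+1}$ are
$\frac1{p-1}$ and, for $p\ge4$, $\frac1{(p-1)(p-3)}$. Hence the mean is $c$ and the
variance is $\frac{k(k+2)}{(p-1)(p-3)}-\frac{k^2}{(p-1)^2}=cv$.
\end{proof}

\subsection{Analysis of the one-sample strategy}

We now bound the right-hand side of Lemma~\ref{lem:comparison} in expectation.

\begin{lemma}\label{lem:fro}
We have $\EE[\|f(B)\|_F]^2\le f(r)\,\|f(c\Lk)\|_*$. If $p\ge4$, the same bound holds
for $\EE[\|f(B)\|_F^2]$.
\end{lemma}

\begin{proof}
If $\Lk$ is zero or empty there is nothing to prove, so assume $r>0$.
Lemma~\ref{lem:hotelling} gives $\EE[B_{ii}]=c\lambda_i$. Therefore
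$\EE[\trace B]=c\|\Lk\|_*$ and
\begin{equation}\label{eq:first}
\EE[\trace f(B)]=\EE[\log\det(I+B)]\le\sum_{i>k}\EE[f(B_{ii})]
\le\sum_{i>k}f(c\lambda_i)=\|f(c\Lk)\|_*,
\end{equation}
where we used Hadamard's inequality $\det(I+B)\le\prod_i(1+B_{ii})$ and then Jensen's
inequality.

\emph{Case $p\ge4$.} For $i\ne j$ we can write
$H_{ij}=\frac12(u_+^THu_+-u_-^THu_-)$ with the unit vectors
$u_\pm=(e_i\pm e_j)/\sqrt2$. By Lemma~\ref{lem:hotelling}, it follows that
$\EE[H]=cI$ and that every entry of $H$ has standard deviation at most $\sqrt{cv}$.
Hence
\begin{equation}\label{eq:second}
\EE[\trace B^2]=\sum_{i,j>k}\lambda_i\lambda_j\,\EE[H_{ij}^2]
\le c^2\|\Lk\|_F^2+cv\|\Lk\|_*^2\le r\,\EE[\trace B],
\end{equation}
where the last step uses $\|\Lk\|_F^2\le\|\Lk\|_2\|\Lk\|_*$. Next, for every $x\ge0$,
\begin{equation}\label{eq:scalar}
f(x)\bigl(f(x)-f(r)\bigr)\le f(x)\,\frac{x-r}{1+r}
\le\frac{f(r)\,x}{r}\cdot\frac{x-r}{1+r}.
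\end{equation}
The first inequality holds because the concave function $f\ge0$ lies below its tangent
at $r$. The second holds because $f$ lies above the line $x\mapsto f(r)x/r$ on $[0,r]$
and below it on $[r,\infty)$. Summing~\eqref{eq:scalar} over the eigenvalues of $B$
gives
\begin{equation*}
\|f(B)\|_F^2\le f(r)\trace f(B)+\frac{f(r)}{r(1+r)}\bigl(\trace B^2-r\trace B\bigr).
\end{equation*}
The last term has nonpositive expectation by~\eqref{eq:second}. Thus~\eqref{eq:first}
yields the bound for $\EE[\|f(B)\|_F^2]$, and a fortiori for $\EE[\|f(B)\|_F]^2$.

\emph{Case $p\in\{2,3\}$.} No eigenvalue of $B$ exceeds $\trace B$, so
$\|f(B)\|_F^2\le f(\trace B)\trace f(B)$. Since now $r=\EE[\trace B]$, the inequalities
of Cauchy--Schwarz and Jensen, together with~\eqref{eq:first}, give
\begin{equation*}
\EE[\|f(B)\|_F]^2\le\EE[f(\trace B)]\;\EE[\trace f(B)]\le f(r)\,\|f(c\Lk)\|_*.
\qedhere
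\end{equation*}
\end{proof}

It remains to average over the probe vector.

\begin{theorem}\label{th:main}
Let $A\in\RR^{n\times n}$ be SPSD, let $\ell=k+p$ with $0\le k\le n$ and $p\ge2$, and
let $c$ and $r$ be as in~\eqref{eq:constants}. The error of the
approximation~\eqref{eq:onesample} satisfies
\begin{equation}\label{eq:main}
\EE[\err]^2\le2\log(1+r)\,\|\log(c\Lk+I)\|_*,
\end{equation}
and in particular~\eqref{eq:CT} holds. If $p\ge4$, both bounds also hold for
$\EE[\err^2]$.
\end{theorem}

\begin{proof}
Diagonalizing $\log(\hat M_\ell)$ and using that $\chi_1^2$ has mean $1$ and variance
$2$, we obtain
\begin{equation*}
\EE[\err\mid\Omega]^2\le\EE[\err^2\mid\Omega]=2\|\log(\hat M_\ell)\|_F^2
\le2\|f(B)\|_F^2,
\end{equation*}
where the last inequality is Lemma~\ref{lem:comparison}. Lemma~\ref{lem:fro} now
gives~\eqref{eq:main} and, for $p\ge4$, its mean square version.

To deduce~\eqref{eq:CT}, note that $f(cx)\le cf(x)$ because $c\ge1$. Moreover,
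$v\le\frac{10k}{p^2-1}$ if $p\ge4$, while
$c=\frac{k+p-1}{p-1}\le\frac{4(k+p)}{p^2-1}$ if $p\in\{2,3\}$. In both cases
\begin{equation*}
r\le\frac{10(k+p)}{p^2-1}\|\Lk\|_*+\Bigl(1+\frac{k}{p-1}\Bigr)\|\Lk\|_2,
\end{equation*}
and $10<2e^2$.
\end{proof}

The following remark is not needed for the theorem. It shows that the separate
treatment of $p\in\{2,3\}$ reflects the behavior of the estimator itself.

\begin{remark}
For $k\ge1$ and $p\in\{2,3\}$, the bound~\eqref{eq:CT} is false with $\EE[\err^2]$ on
the left. Take $n=\ell+1$ and $A=\diag(I_k,\varepsilon I_{p+1})$ with
$0<\varepsilon\le1$, so that the right-hand side is $\mathcal O(\varepsilon^2)$. Let
$y=(y_1,y_2)\in\RR^k\times\RR^{p+1}$ be a unit vector orthogonal to the range of
$\Omega$. Then $I-\Pi$ projects onto the span of $A^{-\frac12}y$, so
$A-\hat A_\ell=yy^T/(y^TA^{-1}y)$. Since $\hat P_\ell\preceq2I$,
\begin{equation*}
\frac1\varepsilon\|\log(\hat M_\ell)\|_F
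\ge\frac1\varepsilon\,f\Bigl(\frac{\varepsilon}{2(\varepsilon\|y_1\|^2+\|y_2\|^2)}\Bigr)
\longrightarrow\frac1{2\|y_2\|^2}\qquad\text{as }\varepsilon\to0.
\end{equation*}
Up to sign, $y$ is uniform on the sphere. Hence $\|y_2\|^{-2}$ is distributed as
$1+\chi_k^2/\chi_{p+1}^2$, whose second moment is infinite for $p\le3$. By Fatou's
lemma, $\EE[\err^2]/\varepsilon^2\to\infty$.
\end{remark}

\subsection{Consequences for low-rank and $\alpha$-rank}

The bounds for the two competing strategies in~\cite[Section 3.2]{CT} follow from the
same lemmas. The low-rank strategy omits the quadratic form in~\eqref{eq:onesample}.
For a sketch with $\ell$ columns its error is $\trace\log(\hat M_\ell)\ge0$, and
Lemma~\ref{lem:comparison} and~\eqref{eq:first} give
\begin{equation*}
\EE[\trace\log(\hat M_\ell)]\le\|\log(c\Lk+I)\|_*
\le\Bigl(1+\frac{k}{p-1}\Bigr)\|\log(\Lk+I)\|_*.
\end{equation*}
The $\alpha$-rank strategy uses a sketch with $\alpha\ell$ columns and averages $N$
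independent quadratic forms. Averaging divides the conditional variance by $N$, so
Theorem~\ref{th:main} holds for this strategy with $k+p=\alpha\ell$ and with the
right-hand sides divided by $N$.

\section{Conclusions}

We derived the bound of Cortinovis and Toni from one eigenvalue comparison, two moments
of a chi-squared ratio, and the concavity of the logarithm. The main saving comes from
inequality~\eqref{eq:scalar}, which removes the need to estimate the spectral norm of a
random matrix. The same argument bounds the mean square error for $p\ge4$, and this
range of $p$ cannot be enlarged. As in the original theorem, the quadratic form is
assumed to be evaluated exactly; the error of Lanczos quadrature has to be accounted
for separately.

\end{document}
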